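# Free-rider Attacks on Model Aggregation: A Short Proof of Convergence and the Exact Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free-rider in federated learning collects the trained model while uploading only the parameters it received, possibly masked by noise. The main theorem of Fraboni, Vidal and Lorenzi states that the difference between the global models trained with and without free-riders tends to zero in expectation, and gives a formula for its limiting variance. We compute both moments in a few lines, by observing that the two models are first-order autoregressions around the same point. This proves the statement on the expectation, with an exact rate and without the original hypothesis that FedAvg converges. It also shows that the published variance formula is false as an equality. We give the correct limit, and prove that the published expression is a strict upper bound whenever free-riders and SGD noise are both present. The same computation covers any number of disguised free-riders, time-varying noise, and FedProx.

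## 1 Introduction

Federated learning schemes such as FedAvg (McMahan et al., 2017) and FedProx (Li et al., 2020) train a shared model by repeatedly averaging parameters that clients have updated on private data. Every participant receives the average, so a client without data may try to obtain the model by faking its updates. Such free-rider attacks were studied by Lin et al. (2019) for gradient aggregation.

For model averaging, Fraboni et al. (2021), hereafter FVL, gave a theory based on the Ornstein–Uhlenbeck description of stochastic gradient descent (SGD) (Mandt et al., 2017). Their main result, Theorem 2, gives the asymptotic mean and variance of the difference between the attacked and the fair global model. Their Theorems 3–4 and Corollaries 1–2 extend it to disguised attacks and to FedProx. The proof first expands the difference, by induction, as a sum over the whole fair trajectory. It then splits this sum to control the mean, and estimates a double sum of covariances to control the variance. We know of no other proof of the theorem, and of no earlier correction to it.

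The ideas we use are familiar from federated optimization without attackers. Malinovsky et al. (2020) and Pathak and Wainwright (2020) study local methods through their fixed points. Charles and Konečný (2020) show that on quadratic losses these methods perform SGD on a surrogate loss, and note that the server optimizer affects the speed of convergence rather than the limit. Mangold et al. (2025) treat FedAvg as a Markov chain and analyse its stationary bias and variance. The moment computation for a first-order autoregression is textbook material (Hamilton, 1994, Chapter 3). We rely on none of these results: everything needed is derived below.

Our contribution is to apply this viewpoint to free-riding. We never write a recursion for the difference of the two models. We centre each model at a common fixed point, read off its mean and variance, and subtract at the end. This removes the trajectory expansion, the splitting argument and the covariance estimates.

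**The theorem cannot be proved exactly as printed, because its variance formula is incorrect.** Under the hypotheses of FVL, less their convergence assumption, we prove their expectation statement unchanged and determine the variance exactly. Their formula remains valid as an upper bound.

Section 2.3 treats plain free-riding, and Sections 2.4 and 2.5 give the extensions. Section 3 contains an explicit counterexample to the published formula. Proofs are in the Appendix, where A.1 and A.2 make up the entire proof of the main theorem.

## 2 Methods

Sections 2.1 and 2.2 recall the model of FVL. As in that work, coordinates are treated separately, so all parameters are real numbers.

### 2.1 Model aggregation with and without free-riders

Let $J\neq\emptyset$ be the finite set of fair clients and $K$ the finite set of free-riders. Client $i$ declares $M_i>0$ samples. Write

$$
M_J=\sum_{j\in J}M_j,\qquad M_K=\sum_{k\in K}M_k,\qquad N=M_J+M_K,\qquad w_j=\frac{M_j}{M_J},\qquad p=\frac{M_J}{N}.
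$$

Thus $\sum_{j\in J} w_j=1$, and $p\in(0,1]$ is the fair clients' share of the declared data.

We compare two runs started from the same fixed value $\tilde\theta^0=\theta^0$. The *fair run* involves only $J$, and the *attacked run* involves $J\cup K$. Their global models are, respectively,

$$
\theta^{t+1}=\sum_{j\in J}w_j\theta_j^{t+1},\qquad
\tilde\theta^{t+1}=p\sum_{j\in J}w_j\tilde\theta_j^{t+1}+\sum_{k\in K}\frac{M_k}{N}\tilde\theta_k^{t+1},
\tag{1}
$$

where $\theta_i^{t+1}$ and $\tilde\theta_i^{t+1}$ denote the uploads of client $i$.

### 2.2 SGD model of the fair clients

Client $j$ has a quadratic loss with gradient $r_j(y-\theta_j^*)$ at $y$, where $r_j>0$. With learning rate $\lambda$, batch size $S$ and $E$ epochs, its local training is modelled by

$$
\mathrm dy=-\lambda r_j(y-\theta_j^*)\,\mathrm ds+\frac{\lambda\sigma_j}{\sqrt S}\,\mathrm dW_s ,
$$

started at the current global model and run for time $T_j=EM_j/S$. Solving this linear equation gives the uploads

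$$
\begin{aligned}
\theta_j^{t+1}&=\theta_j^*+\eta_j(\theta^t-\theta_j^*)+\rho_j\zeta_{j,t},\\
\tilde\theta_j^{t+1}&=\theta_j^*+\eta_j(\tilde\theta^t-\theta_j^*)+\rho_j\tilde\zeta_{j,t},
\end{aligned}
\tag{2}
$$

where

$$
\eta_j=e^{-\lambda r_jT_j}\in(0,1),\qquad \rho_j^2=\frac{\lambda\sigma_j^2}{2Sr_j}\,(1-\eta_j^2).
\tag{3}
$$

The variables $\zeta_{j,t}$ and $\tilde\zeta_{j,t}$ have mean $0$ and variance $1$. As in Appendix A.2 of FVL, they are independent across clients, rounds and runs. They are Gaussian in this model, but we never use that fact.

### 2.3 Plain free-riding

A plain free-rider uploads $\tilde\theta_k^{t+1}=\tilde\theta^t$.

#### 2.3.1 A common centre for the two runs

Define

$$
a=\sum_{j\in J}w_j\eta_j,\qquad H=pa+1-p,\qquad
\theta^*=\frac{\sum_{j\in J}w_j(1-\eta_j)\theta_j^*}{1-a},\qquad v=\sum_{j\in J}w_j^2\rho_j^2 .
$$

Since $\eta_j\in(0,1)$ and $p\in(0,1]$, we have $0<a\le H<1$.

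**Theorem 1 (Common centre).** Under plain free-riding,

$$
\theta^{t+1}-\theta^*=a(\theta^t-\theta^*)+\nu_t,\qquad
\tilde\theta^{t+1}-\theta^*=H(\tilde\theta^t-\theta^*)+\tilde\nu_t,
\tag{4}
$$

where $\nu_t=\sum_{j\in J}w_j\rho_j\zeta_{j,t}$ and $\tilde\nu_t=p\sum_{j\in J}w_j\rho_j\tilde\zeta_{j,t}$.

In other words, plain free-riders act as a server learning rate $p$. They shorten every step and leave the centre $\theta^*$ where it is.

#### 2.3.2 Convergence analysis

Taking moments in (4) gives the main theorem.

**Theorem 2 (Plain free-riding).** For every $t\ge0$,

$$
\mathbb E\big[\tilde\theta^t-\theta^t\big]=(H^t-a^t)(\theta^0-\theta^*),
\tag{5}
$$

$$
\operatorname{Var}\big[\tilde\theta^t-\theta^t\big]=v\,\frac{1-a^{2t}}{1-a^2}+p^2v\,\frac{1-H^{2t}}{1-H^2}.
\tag{6}
$$

Hence, as $t\to\infty$, the expectation tends to $0$ and the variance tends to

$$
V=\frac{v}{1-a^2}+\frac{p^2v}{1-H^2}.
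$$

Convergence of FedAvg in expectation, which FVL assume, is a by-product of the proof. The limits also hold for a random common initialization that has finite variance and is independent of the noise. Indeed, conditioning on $\theta^0$ replaces it by its mean in (5) and adds the vanishing term $(H^t-a^t)^2\operatorname{Var}[\theta^0]$ to (6).

#### 2.3.3 Comparison with the published variance

FVL write $\epsilon=\sum_{j\in J}\frac{M_j}{N}\eta_j=pa$, so that $\epsilon+M_K/N=H$. The limit stated in their Theorem 2 is

$$
V_{\rm pub}=\frac{\Big[\frac1{N^2}+\frac1{(N-M_K)^2}\Big]\sum_{j\in J}(M_j\rho_j)^2}{1-\big(\epsilon+\frac{M_K}{N}\big)^2}
=\frac{v}{1-H^2}+\frac{p^2v}{1-H^2}.
$$

It differs from $V$ only in the first denominator. The first term of $V$ is the limiting variance of the fair run, which cannot depend on the free-riders.

**Corollary 1.** Fix the fair clients and suppose $v>0$.

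1. We have $V\le V_{\rm pub}$, with equality if and only if $M_K=0$.
2. As $M_K$ grows from $0$ to $\infty$, $V$ decreases strictly from $2v/(1-a^2)$ to $v/(1-a^2)$, whereas $V_{\rm pub}\to\infty$.
3. If the two runs are coupled arbitrarily instead of being independent, then $\operatorname{Var}[\tilde\theta^t-\theta^t]\le 4v/(1-a^2)$ for all $t$ and $M_K$.

For $v=0$, both $V$ and $V_{\rm pub}$ vanish. Part 2 reverses the monotonicity in $M_K$ stated by FVL. Part 3 shows that no other assumption on the dependence between the runs makes the published formula valid in general. Appendix C locates the error in the original argument.

### 2.4 Disguised free-riding

A disguised free-rider uploads $\tilde\theta_k^{t+1}=\tilde\theta^t+\varphi_k\xi_{k,t}$. The $\xi_{k,t}$ have mean $0$ and variance $1$, and are independent of each other and of the SGD noise.

**Theorem 3 (One or several disguised free-riders).** Equation (5) still holds, and

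$$
\operatorname{Var}\big[\tilde\theta^t-\theta^t\big]\xrightarrow{t\to\infty}V+\frac{u}{1-H^2},
\qquad u=\sum_{k\in K}\frac{M_k^2}{N^2}\varphi_k^2 .
$$

The term $u/(1-H^2)$ agrees with Theorem 3 and Corollary 1 of FVL. Those statements therefore become correct once $V_{\rm pub}$ is replaced by $V$.

The noise levels may also vary from round to round.

**Corollary 2 (Time-varying noise).** Suppose that round $t$ uses deterministic noise levels $\rho_j(t)\to\rho_j$ and $\varphi_k(t)\to\varphi_k$. Then Theorem 3 holds with $v$ and $u$ computed from the limits. In particular, if all noise levels tend to $0$, then the mean and variance of $\tilde\theta^t-\theta^t$ both tend to $0$.

The last assertion recovers Corollary 2 of FVL as printed.

### 2.5 FedProx

FedProx adds $\mu(y-x)$ to the local gradient at $y$, where $x$ is the global model received and $\mu\ge0$. Only the constants in (2) change.

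**Theorem 4 (FedProx).** Theorems 1–3 and Corollaries 1–2 hold for FedProx, with (3) replaced by

$$
\eta_j=\frac{\mu+r_j\gamma_j}{\mu+r_j},\qquad
\rho_j^2=\frac{\lambda\sigma_j^2}{2S(r_j+\mu)}\,(1-\gamma_j^2),\qquad
\gamma_j=e^{-\lambda(r_j+\mu)T_j}.
\tag{7}
$$

## 3 A worked example

Take one fair client with $\theta_1^*=\theta^0=0$, and choose $r_1$ and $\sigma_1$ in (3) so that $\eta_1=1/2$ and $\rho_1=1$. Add one plain free-rider declaring the same number of samples. The two runs are

$$
\theta^{t+1}=\tfrac12\theta^t+\zeta_{1,t},\qquad
\tilde\theta^{t+1}=\tfrac34\tilde\theta^t+\tfrac12\tilde\zeta_{1,t}.
$$

Here $\mathbb E[\theta^t]=0$ for all $t$, so every hypothesis of Theorem 2 of FVL is met. The runs are independent, with limiting variances $4/3$ and $4/7$. Their difference therefore has limiting variance $40/21$, whereas the published formula gives $20/7$.

Changing the sample size declared by the free-rider gives the following values.

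| $M_K/N$ | $H$ | True limit $V$ | Published limit $V_{\rm pub}$ |
|---|---|---|---|
| $0$ | $1/2$ | $8/3\approx2.67$ | $8/3\approx2.67$ |
| $1/2$ | $3/4$ | $40/21\approx1.90$ | $20/7\approx2.86$ |
| $9/10$ | $19/20$ | $56/39\approx1.44$ | $404/39\approx10.36$ |

In the last row, $V_{\rm pub}$ exceeds the bound $16/3$ that Corollary 1 gives for every coupling of the two runs.

## 4 Conclusion and discussion

In the model of FVL, free-riding succeeds because averaging an affine contraction with the identity preserves its fixed point. This observation yields their convergence guarantees and the exact variances, for plain and disguised attacks on both FedAvg and FedProx.

The corrected variance changes the account of what an attack costs. Plain free-riders reduce the fluctuations of the global model, and the price is time: the relaxation time $1/(1-H)$ is $N/M_J$ times the fair value $1/(1-a)$. This agrees qualitatively with the experiments of FVL, who report slower convergence, similar final accuracy and smaller loss peaks under attack. Like the original statements, our results concern the quadratic model of Section 2.2, and make no claim about general losses.

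## A Complete Proofs for FedAvg

### A.1 Proof of Theorem 1

By the definitions of $a$ and $\theta^*$, for every real $x$,

$$
\sum_{j\in J}w_j\big[\theta_j^*+\eta_j(x-\theta_j^*)\big]=ax+(1-a)\theta^*=\theta^*+a(x-\theta^*).
$$

Substituting (2) into (1) therefore gives

$$
\begin{aligned}
\theta^{t+1}-\theta^*&=a(\theta^t-\theta^*)+\nu_t,\\
\tilde\theta^{t+1}-\theta^*&=pa(\tilde\theta^t-\theta^*)+(1-p)(\tilde\theta^t-\theta^*)+\tilde\nu_t ,
\end{aligned}
$$

which is (4). ∎

### A.2 Proof of Theorem 2

**Expected value.** The noises in (4) have mean zero, so $\mathbb E[\theta^t]-\theta^*=a^t(\theta^0-\theta^*)$ and $\mathbb E[\tilde\theta^t]-\theta^*=H^t(\theta^0-\theta^*)$. Subtracting gives (5).

**Variance.** The noise of round $t$ is independent of the current model, so (4) gives

$$
\operatorname{Var}[\theta^{t+1}]=a^2\operatorname{Var}[\theta^t]+v,\qquad
\operatorname{Var}[\tilde\theta^{t+1}]=H^2\operatorname{Var}[\tilde\theta^t]+p^2v.
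\tag{8}
$$

Both variances start at $0$, so they are the two geometric sums in (6). The runs are independent, so these variances add. The limits follow from $0<a\le H<1$. ∎

### A.3 Proof of Corollary 1

**Part 1.** We have

$$
V_{\rm pub}-V=v\Big(\frac1{1-H^2}-\frac1{1-a^2}\Big),
$$

and $H-a=(1-p)(1-a)$ is nonnegative and vanishes exactly when $M_K=0$.

**Part 2.** The quantities $a$ and $v$ do not depend on $M_K$, while $p$ decreases strictly from $1$ to $0$. Since $1-H=p(1-a)$,

$$
\frac{p^2}{1-H^2}=\frac{p}{(1-a)\,\big(2-p(1-a)\big)}.
$$

This is strictly increasing in $p$, equals $1/(1-a^2)$ at $p=1$, and tends to $0$ as $p\to0$. On the other hand, $H\to1$ as $p\to0$, so $V_{\rm pub}\ge v/(1-H^2)\to\infty$.

**Part 3.** Each recursion in (8) concerns a single run, so it holds under any coupling. By (8) and the computation in Part 2, each run has variance at most $v/(1-a^2)$. Now apply $\operatorname{Var}[X-Y]\le2\operatorname{Var}[X]+2\operatorname{Var}[Y]$. ∎

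### A.4 Proof of Theorem 3

By (1), disguising adds $\sum_{k\in K}\frac{M_k}{N}\varphi_k\xi_{k,t}$ to $\tilde\nu_t$ in (4). This is an independent term with mean $0$ and variance $u$. Proof A.2 therefore applies with $p^2v+u$ in place of $p^2v$. ∎

### A.5 Proof of Corollary 2

**Expected value.** The noises still have mean zero, so (5) is unchanged.

**Variance.** Each recursion in (8) now has the form $x_{t+1}=cx_t+b_t$, with $x_0=0$ and $b_t\to b$. Here $(c,b)=(a^2,v)$ for the fair run and $(c,b)=(H^2,p^2v+u)$ for the attacked run. Since $(b_t)$ is bounded and $0<c<1$, dominated convergence gives

$$
x_t=\sum_{m=0}^{t-1}c^m\,b_{t-1-m}\xrightarrow{t\to\infty}\frac b{1-c}.
$$

The runs are independent, so the two limits add. ∎

## B Complete Proofs for FedProx

**Proof of Theorem 4.** Given the global model $x$, the gradient of client $j$ at $y$ is

$$
r_j(y-\theta_j^*)+\mu(y-x)=(r_j+\mu)(y-z_j),\qquad
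z_j=\theta_j^*+\frac{\mu}{r_j+\mu}(x-\theta_j^*).
$$

This is the setting of Section 2.2 with curvature $r_j+\mu$ and minimizer $z_j$. By (2) and (3), the noise in the upload has the variance $\rho_j^2$ of (7), and the mean of the upload given $x$ is

$$
z_j+\gamma_j(x-z_j)=\theta_j^*+\frac{\mu+r_j\gamma_j}{\mu+r_j}\,(x-\theta_j^*).
$$

Thus (2) holds with the constants (7), and $\eta_j\in(0,1)$ because $\gamma_j\in(0,1)$ and $r_j>0$. Appendix A uses nothing else about these constants. ∎

## C The error in the published proof

This section is not needed for any of the proofs above. Theorem 1 of FVL, which is correct, writes $\tilde\theta^t-\theta^t=A_t+B_t$, where

$$
A_t=\sum_{i=0}^{t-1}H^{t-1-i}f(\theta^i),\qquad
B_t=\sum_{i=0}^{t-1}H^{t-1-i}(\tilde\nu_i-\nu_i).
$$

In our notation, $f(x)=(H-a)(x-\theta^*)$. Their Appendix A.2 treats $A_t$ and $B_t$ as uncorrelated, although $\theta^i$ depends on $\nu_0,\dots,\nu_{i-1}$. It then concludes that $\operatorname{Var}[A_t]\to0$ by using $\sum_{l\ge0}lx^l=x/(1-x)^2$ at $x=1/H>1$, where the series diverges. What remains is $\lim_t\operatorname{Var}[B_t]=V_{\rm pub}$.

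In fact, by (4), for $0\le m<t$ the coefficient of $\nu_{t-1-m}$ in $A_t$ is

$$
(H-a)\sum_{l=0}^{m-1}H^{m-1-l}a^l=H^m-a^m .
$$

Taking $m=1$ shows that $\operatorname{Var}[A_t]\ge(H-a)^2v$ for all $t\ge2$. The coefficient of the same variable in $B_t$ is $-H^m$, so its total coefficient is $-a^m$. Discarding $A_t$ changes $-a^m$ into $-H^m$, which accounts exactly for the difference between $V$ and $V_{\rm pub}$.
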